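# A Note on the $n^{-1/4}$-Rate in Least Squares Estimation and its Exceptional Sample Sizes

Claude

*Autonomous unpublished manuscript*

We consider least squares estimation of a fixed regression function in a uniformly bounded class, with i.i.d. design and independent i.i.d. centred errors. For errors of finite variance, the rate $o_P(n^{-1/4})$ holds in all such Donsker classes if and only if $\int_0^\infty \mathbb P(|\epsilon|>t)^{1/2}dt<\infty$. We determine the worst rate for each such error law. For one law of finite variance and one compact convex Donsker class, a factor $(\log n)^{1/4}/\log\log n$ is lost at all large sample sizes. If the error tails satisfy a bounded variation condition, however, the rate can fail only on a set of sample sizes of logarithmic density zero. The same method applies to classes with sup-norm entropy $O(\delta^{-2})$ and errors with three moments. There, the logarithmic factor in the classical bound may be attained infinitely often, but it disappears from the logarithmic average over $n$.

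*Mathematics Subject Classification:* 62G08, 62G20, 60F17.
*Keywords & Phrases:* Donsker class, multiplier process, critical entropy, logarithmic density.

## 1. Introduction

Rates for least squares estimators are usually derived from the size of an empirical process, one sample size at a time. VAN DE GEER (1986) showed in this way that a $\delta$-entropy of order $\delta^{-\nu}$, $\nu<2$, gives the rate $n^{-1/(2+\nu)}$ for sub-Gaussian errors. She connects the restriction $\nu<2$ with the Donsker property, and remarks without proof that a Donsker class gives the rate $o_P(n^{-1/4})$. Her standing assumption on the errors is a finite variance, although the remark may be intended for sub-Gaussian errors. We examine how far the rate $n^{-1/4}$ extends, both towards heavier tails and to $\nu=2$. The answer depends on whether one asks for all sample sizes or for most of them.

The model is
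$$y_k=g_0(x_k)+\epsilon_k,\qquad k=1,\dots,n,\quad g_0\in\mathcal G .$$
The following assumptions hold throughout. The $x_k$ are i.i.d. with law $H$. The $\epsilon_k$ are i.i.d., independent of the design, centred and not identically zero, and
$$S(t)=\mathbb P(|\epsilon_1|>t)\le K^2t^{-2}$$
for some $K$. This is weaker than a finite variance. Neither $\mathcal G$ nor $g_0$ depends on $n$. The class $\mathcal G$ is uniformly bounded, and its members are pointwise limits of sequences from a countable subclass. By $\hat g_n$ we denote any measurable choice from $\mathcal G$ whose residual sum of squares is within $1$ of the infimum.

Let $H_n$ be the empirical law of the design, and let $\|\cdot\|_n$ and $\|\cdot\|$ be the norms of $L^2(H_n)$ and $L^2(H)$. Put
$$\Lambda_n=\int_0^{\sqrt n}S(t)^{1/2}\,dt ,$$
so that $0<\Lambda_1\le\Lambda_n=O(\log n)$. Theorem 2.3 shows that $o_P(n^{-1/2}\Lambda_n)$ is the best bound for $\|\hat g_n-g_0\|_n^2$ that is valid for all Donsker classes. Theorem 2.4 gives errors of finite variance for which the rate $n^{-1/4}$ fails along every subsequence.

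To describe most sample sizes, write
$$R_n=\sqrt n\,\mathbb E\|\hat g_n-g_0\|_n^2,\qquad \bar R=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{R_n}{n}.$$
The logarithmic density of a set of integers is the corresponding average of its indicator. The set $\{n:R_n>a\}$ has upper logarithmic density at most $\bar R/a$. If $\bar R=0$, then $R_n\to0$ outside a set of logarithmic density zero. We prove that $\bar R=0$ for Donsker classes under a bounded variation condition on the tails (Theorem 2.6). We also prove that $\bar R<\infty$ at $\nu=2$, if entropy is measured in sup-norm and $\mathbb E|\epsilon_1|^3<\infty$ (Theorem 2.8). Both results concern a fixed $g_0$, not the maximal risk over $\mathcal G$.

The sufficiency of $\Lambda_\infty<\infty$ follows from the multiplier central limit theorem (VAN DER VAART AND WELLNER (1996), Section 2.9). LEDOUX AND TALAGRAND (1986) showed that this condition cannot be weakened in that theorem. HAN AND WELLNER (2019) sharpened the multiplier inequality and found sharp exponents for least squares with heavy-tailed errors when $\nu<2$; see also KUCHIBHOTLA AND PATRA (2022). At $\nu=2$, the general bound for the squared error is $n^{-1/2}\log n$ (BIRGÉ AND MASSART (1993)). Our examples combine the accumulation over scales behind the result of Ledoux and Talagrand with a device that Birgé and Massart used for $\nu>2$: the freedom to fit the noise is tied to a displacement from $g_0$. We know of no earlier result that removes these logarithmic losses for most $n$.

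Some notation remains. Let $\mathcal F=\mathcal G-g_0$, $\hat f_n=\hat g_n-g_0$, and
$$Z_n(f)=n^{-1/2}\sum_{k=1}^n\epsilon_kf(x_k),\qquad U_n(f)=\sqrt n\,(\|f\|_n^2-\|f\|^2).$$
We write $|Z|_{\mathcal F}=\sup_{f\in\mathcal F}|Z(f)|$. By the definition of $\hat g_n$,
$$2Z_n(\hat f_n)-\sqrt n\|\hat f_n\|_n^2\ \ge\ 2Z_n(f)-\sqrt n\|f\|_n^2-n^{-1/2},\qquad f\in\mathcal F. \tag{1.1}$$
For a class bounded by $B$, the Efron–Stein inequality gives
$$\operatorname{var}\big(\sup_f Z_n(f)\big)\le B^2\,\mathbb E\epsilon_1^2 . \tag{1.2}$$
The same holds with absolute values, and likewise $|U_n|_{\mathcal F}$ has bounded variance. For this and the other standard inequalities that we use, see BOUCHERON, LUGOSI AND MASSART (2013). Positive constants $c,C$ do not depend on $n$ and may change from line to line. We abbreviate "with probability tending to one" to *w.h.p.*

## 2. Main results

The first lemma is a version of the usual multiplier inequality. Let $\mathcal B_n=\{f\in\mathcal F:\|f\|<n^{-1/8}\}$. With independent random signs $\sigma_k$, put
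$$\Psi(m,\mathcal K)=\mathbb E\sup_{f\in\mathcal K}\Big|\sum_{k\le m}\sigma_kf(x_k)\Big| .$$

**LEMMA 2.1:** *If $\mathcal G$ is $H$-Donsker, then*
$$\mathbb E|Z_n|_{\mathcal F}=O(\Lambda_n),\quad \mathbb E|Z_n|_{\mathcal B_n}=o(\Lambda_n),\quad \mathbb E|U_n|_{\mathcal F}=O(1),\quad \mathbb E|U_n|_{\mathcal B_n}=o(1).$$

PROOF: A bounded Donsker class containing $0$ satisfies $\Psi(m,\mathcal F)\le C\sqrt m$ and
$$\lim_{\rho\downarrow0}\limsup_{m\to\infty}m^{-1/2}\Psi(m,\{f\in\mathcal F:\|f\|<\rho\})=0$$
(VAN DER VAART AND WELLNER (1996), Section 2.3). The statements on $U_n$ follow by symmetrization and contraction.

Let $B_t=\#\{k\le n:|\epsilon_k|>t\}$. Symmetrizing and writing $|\epsilon_k|=\int_0^\infty1\{|\epsilon_k|>t\}dt$, we get for $\mathcal K=\mathcal F$ or $\mathcal B_n$
$$\mathbb E|Z_n|_{\mathcal K}\le 2n^{-1/2}\int_0^\infty\mathbb E\Psi(B_t,\mathcal K)\,dt .$$
Since $\mathbb E\sqrt{B_t}\le\min\{\sqrt{nS(t)},nS(t)\}$,
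$$n^{-1/2}\int_0^\infty\mathbb E\sqrt{B_t}\,dt\le\Lambda_n+K^2. \tag{2.1}$$
This proves the first statement.

Given $\eta>0$, we have $\Psi(m,\mathcal B_n)\le\eta\sqrt m+C_\eta\min(m,1)$ for all $m$ and all large $n$. It therefore suffices to show that
$$n^{-1/2}\int_0^\infty\min\{1,nS(t)\}\,dt=o(\Lambda_n).$$
The left side is at most $1+K^2$, which settles the case $\Lambda_\infty=\infty$. If $\Lambda_\infty<\infty$, it tends to zero by dominated convergence, with majorant $\sqrt S$. □

By a *convex Donsker model* we mean the following: $H$ is uniform on $[0,1]$, $g_0=0$, and $\mathcal G$ is an $H$-Donsker, compact, convex subset of $C[0,1]$ containing $0$. All lower bounds in this section come from one construction. Let $\epsilon_1^*\ge\dots\ge\epsilon_n^*$ be the ordered positive parts of the errors, and let $\epsilon_j^*=0$ for $j>n$.

**LEMMA 2.2:** *For $i\ge i_0\ge1$, let $s_i>0$ and $c_i\in(0,1]$ decrease to zero. Let $b_{i1}\ge b_{i2}\ge\dots\ge0$ have finitely many non-zero terms, with $b_{ij}\le c_ij^{-1/2}$, and put*
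$$\Gamma_n(i)=n^{-1/2}\sum_j b_{ij}\epsilon_j^* .$$
*There is a convex Donsker model with the following property. Suppose that $n\to\infty$ through some set of integers, and that $i=i(n)\le I=I(n)$ satisfy, w.h.p.,*
$$s_i\le n^{-1/8},\qquad \Gamma_n(i)\ge4\max\Big\{\sqrt n\,s_i^2,\ n^{-1/9},\ \sup_{l>I}\Gamma_n(l)\Big\}. \tag{2.2}$$
*Then, w.h.p.,*
$$\min_x\hat g_n(x)\ \ge\ \frac{s_I\,\Gamma_n(i)}{4\sup_l\Gamma_n(l)} .$$

PROOF: *The class.* Let $M_i\ge1$ be such that $b_{ij}=0$ for $j>M_i$. Divide $[0,1]$ into $N_i\ge2^{8i}(M_i+s_i^{-8})^4$ equal cells. For cell $q$, choose a continuous function $0\le\phi_{iq}\le1$ which vanishes outside the interior of the cell and equals $1$ on a fraction $1-1/N_i$ of it. Let
$$\mathcal K_i=\Big\{\sum_{j\le M_i}b_{ij}\phi_{iq_j}:\ q_1,\dots,q_{M_i}\text{ distinct}\Big\},$$
and let $\mathcal G$ be the closed convex hull of $\{0\}\cup\bigcup_i(s_i+\mathcal K_i)$ in $C[0,1]$. The generators form a sequence tending uniformly to zero. Hence $\mathcal G$ is compact, and each of its elements can be written as
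$$\sum_l w_l(s_l+f_l),\qquad w_l\ge0,\quad\sum_lw_l\le1,\quad f_l\in\operatorname{conv}\mathcal K_l. \tag{2.3}$$

*The Donsker property.* Let $D_l=\max_q|\sum_{k\le m}\sigma_k\phi_{lq}(x_k)|$. At most $m$ cells are occupied, so for $f\in\mathcal K_l$
$$\Big|\sum_{k\le m}\sigma_kf(x_k)\Big|\le2c_l\sqrt m+2\sqrt{M_l}\,(D_l-1)_+ .$$
Counting pairs of points in a common cell gives $\mathbb E(D_l-1)_+\le m^2/N_l$. Summing fourth moments over the cells gives $\mathbb ED_l\le(m+3m^2/N_l)^{1/4}$. Use the first bound for $m\le\sqrt{N_l}$ and the second otherwise. This gives $\mathbb E(D_l-1)_+\le2N_l^{-1/8}\sqrt m$, and hence
$$\sup_m m^{-1/2}\,\Psi\Big(m,\bigcup_{l\ge i}\mathcal K_l\Big)\le2c_i+2^{3-i}\longrightarrow0\qquad(i\to\infty).$$
Each $\mathcal K_l$ is finite. By symmetrization, the empirical process on $\bigcup_l\mathcal K_l$ is therefore asymptotically tight, and this class is Donsker. Adding constants does not change the empirical process. Uniformly closed convex hulls of Donsker classes are Donsker (VAN DER VAART AND WELLNER (1996), Theorems 2.10.2 and 2.10.3). So $\mathcal G$ is Donsker.

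*The estimator.* Let $J_n=\{l:s_l\le n^{-1/8}\}$. For $l\in J_n$, the design points lie in distinct cells of the $l$-th partition, at places where $\phi_{lq}=1$, except with probability at most $n^2/N_l\le2^{-l}$. As $\min J_n\to\infty$, this holds w.h.p. for all $l\in J_n$ together. On that event
$$\max_{f\in\mathcal K_l}Z_n(f)=\Gamma_n(l),\qquad \max_{f\in\mathcal K_l}\|f\|_n^2\le\frac{1+\log n}{n},\qquad l\in J_n .$$
The first maximum is attained by matching the largest $b_{lj}$ with the largest positive errors, and putting any remaining $b_{lj}$ in empty cells.

Write $\hat g_n$ in the form (2.3). All $f_l$ are non-negative, so (1.1) with $f=0$ and Lemma 2.1 give
$$\sum_lw_ls_l\le\min_x\hat g_n(x)\le\|\hat g_n\|_n=O_P(n^{-1/4}\log^{1/2}n).$$
Thus $\sum_{l\notin J_n}w_l=O_P(n^{-1/8}\log^{1/2}n)$. Both $|Z_n|_{\mathcal G}$ and $Z_n(1)$ are $O_P(\log n)$ by Lemma 2.1, and so
$$Z_n(\hat g_n)\le\sum_{l\in J_n}w_l\Gamma_n(l)+o_P(n^{-1/9}).$$
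On the other hand, apply (1.1) to $s_i+f$, where $f$ maximizes $Z_n$ over $\mathcal K_i$. This gives
$$Z_n(\hat g_n)\ge\Gamma_n(i)-\sqrt n\,s_i^2-o_P(n^{-1/9}).$$
By (2.2), $\sum_lw_l\Gamma_n(l)\ge\Gamma_n(i)/2$ w.h.p., and the terms with $l>I$ contribute at most $\Gamma_n(i)/4$. Therefore $\sum_{l\le I}w_l\ge\Gamma_n(i)/(4\sup_l\Gamma_n(l))$. Finally, $\hat g_n\ge s_I\sum_{l\le I}w_l$. □

**THEOREM 2.3:** *Fix an error law as in Section 1, and a sequence $0<a_n\to0$.*

*(i) For every uniformly bounded $H$-Donsker class, $\|\hat g_n-g_0\|_n^2=o_P(n^{-1/2}\Lambda_n)$.*

*(ii) In some convex Donsker model, $\|\hat g_n-g_0\|_n^2\ge a_nn^{-1/2}\Lambda_n$ w.h.p., as $n\to\infty$ through a set of upper natural density one.*

*(iii) In some convex Donsker model, $\|\hat g_n-g_0\|_n^2\ge a_nn^{-1/2}$ w.h.p., as $n\to\infty$ through all integers.*

*In particular, the rate $o_P(n^{-1/4})$ holds for all uniformly bounded Donsker classes if and only if $\Lambda_\infty<\infty$.*

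PROOF: (i) By (1.1) and Lemma 2.1, both $\|\hat f_n\|_n^2$ and $\|\hat f_n\|^2$ are $O_P(n^{-1/2}\log n)$. So w.h.p. $\hat f_n\in\mathcal B_n$, and then $\sqrt n\|\hat f_n\|_n^2\le2|Z_n|_{\mathcal B_n}+n^{-1/2}=o_P(\Lambda_n)$.

(ii) Define $S^+$, $\Lambda_n^+$ and $B_t^+$ as before, with the positive parts of the errors in place of their absolute values. Changing the signs of the errors and of the class if necessary, we may assume that $\Lambda_n^+\ge\Lambda_n/2$ infinitely often. Let $T_n=n^{-1/2}\sum_jj^{-1/2}\epsilon_j^*$. Then
$$\int_0^\infty\sqrt{B_t^+/n}\,dt\le T_n\le2\int_0^\infty\sqrt{B_t^+/n}\,dt. \tag{2.4}$$
The variance of the binomial distribution gives
$$\mathbb E\Big(\sqrt{S^+(t)}-\sqrt{B_t^+/n}\Big)_+\le\min\{n^{-1/2},\sqrt{S^+(t)}\}.$$
The integral of the right side over $(0,\sqrt n)$ is at most $1$, and tends to zero if $\Lambda_\infty^+<\infty$. In either case it is $o(\Lambda_n^+)$, so $T_n\ge\Lambda_n^+/2$ w.h.p. Also $\Lambda^+_{n/i}/\Lambda_n^+\to1$ for fixed $i$: either $\Lambda_n^+$ converges, or it tends to infinity while the difference stays below $K\log i$.

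We can thus choose $n_i$, increasing as fast as we wish, such that $T_n\ge\Lambda_{n_i}/8$ w.h.p. along $n_i/i\le n\le n_i$. The union of these intervals has upper density one. Take
$$c_i=4^{-i},\qquad b_{ij}=c_ij^{-1/2}1\{j\le n_i\},\qquad s_i^2=c_i\Lambda_{n_i}n_i^{-1/2}/32 .$$
On the $i$-th interval, $\Gamma_n(i)=c_iT_n$, and $\Gamma_n(l)\le c_lT_n$ for all $l$. If the $n_i$ increase fast enough, then $s_i\downarrow0$ and (2.2) holds with $I=i$. Lemma 2.2 gives $\hat g_n\ge c_is_i$, so that
$$\sqrt n\|\hat g_n\|_n^2\ge c_i^3i^{-1/2}\Lambda_n/32 .$$
This exceeds $a_n\Lambda_n$ if $n_i$ is large enough.

(iii) Let $\mu=\mathbb E(\epsilon_1)_+>0$. Take $c_i\downarrow0$ with $1/i\le c_i\le1$, and
$$b_{ij}=c_i4^{-i}1\{j\le16^i\},\qquad s_i^2=\mu c_i4^{-i}/32 .$$
For $16^{i-1}<n\le16^i$ and $l\ge i$ we have $\Gamma_n(l)=c_l4^{-l}n^{-1/2}\sum_k(\epsilon_k)_+$. Hence w.h.p. $\Gamma_n(i)\ge\mu c_i/8$, and (2.2) holds with $I=i$. Moreover,
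$$\mathbb P\big(\epsilon_j^*>t\sqrt{n/j}\big)\le\binom nj\Big(\frac{K^2j}{nt^2}\Big)^j\le\Big(\frac{eK^2}{t^2}\Big)^j .$$
It follows that $\sup_l\Gamma_n(l)\le2\max_j\sqrt{j/n}\,\epsilon_j^*=O_P(1)$, which is w.h.p. at most $1/c_i$. Lemma 2.2 gives $\sqrt n\|\hat g_n\|_n^2\ge c\,c_i^5$. This exceeds $a_n$ if $c_i$ decreases slowly enough.

For the last assertion, use (i) if $\Lambda_\infty<\infty$, and (ii) with $a_n=\Lambda_n^{-1/2}$ otherwise. □

For $1\le T\le\sqrt n$, the Cauchy–Schwarz inequality gives $\Lambda_n\le T+(\log n\int_T^\infty tS(t)dt)^{1/2}$. For Donsker classes, a finite variance thus implies
$$\|\hat g_n-g_0\|_n=o_P\big(n^{-1/4}(\log n)^{1/4}\big).$$
The exponent of the logarithm cannot be lowered, even if one is allowed to choose a subsequence.

**THEOREM 2.4:** *There are a symmetric error law with finite variance and a convex Donsker model such that, as $n\to\infty$ through all integers,*
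$$\mathbb P\Big(\|\hat g_n-g_0\|_n\ge n^{-1/4}\,\frac{(\log n)^{1/4}}{\log\log n}\Big)\to1 .$$

PROOF: We place the atoms of the error law at a set of scales that has little overlap with its own translates. Functions suited to one sample size are then of little use at another.

Let $p=2^{-11}$, $\eta_r=r^{-1/2}/\log r$ for $r\ge2$, and $e_i=\sum_{r=2}^i\eta_r\sim2\sqrt i/\log i$. There is a set $A\subset\{2,3,\dots\}$ such that for all large $i$
$$\sum_{r\in A,\ r\le i/2}\eta_r\ge\frac{pe_i}2,\qquad \omega_i(d):=\sum_{r\le i:\ r,\,r+d\in A}\eta_r\le2p^2e_i\quad(1\le d\le2i). \tag{2.5}$$
Indeed, include each $r$ independently with probability $p$. The two sums have expectations $(2^{-1/2}+o(1))pe_i$ and $p^2e_i$. Since $\sum\eta_r^2<\infty$, the bounded differences inequality shows that each inequality in (2.5) fails with probability at most $\exp(-ce_i^2)$. The Borel–Cantelli lemma now gives (2.5).

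Fix such an $A$. Let $\epsilon_1$ take each of the values $\pm2^r\eta_r$, $r\in A$, with probability $4^{-r}$, and be zero otherwise. Its variance is at most $2\sum\eta_r^2<\infty$. For $i\ge4$, put
$$c_i=(\log i)^{-1/6},\qquad b_{ij}=\frac{c_i}2\sum_{r\in A,\ r\le i/2}2^{r-i}\,1\{j\le4^{i-r}\},\qquad s_i^2=p\,c_ie_i2^{-i-7}.$$
Summing a geometric series gives $b_{ij}\le c_ij^{-1/2}$, and $s_i\downarrow0$.

Let $4^i\le n<4^{i+1}$, and let $m_r$ count the errors equal to $2^r\eta_r$. By Chebyshev's inequality, w.h.p.
$$\tfrac12\,4^{i-r}\le m_r\le8\cdot4^{i-r}\quad\text{for all }r\in A,\ r\le3i/4 .$$
For each $m$, the sum $\sum_{j\le m}\epsilon_j^*$ is at least any one of the numbers $2^r\eta_r\min(m,m_r)$, $r\in A$, and at most their total. The lower bound and (2.5) give
$$\Gamma_n(i)\ge\frac{c_i}8\sum_{r\in A,\ r\le i/2}\eta_r\ge\frac{p\,c_ie_i}{16}\ge4\sqrt n\,s_i^2. \tag{2.6}$$

Next let $l=i+h$ with $h\ge23$, and use the upper bound. The atoms with $r>3i/4$ contribute to $\Gamma_n(l)$ at most
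$$2^{-i-l/2}\sum_{r>3i/4}2^r\eta_rm_r=O_P(2^{-i/4}),$$
uniformly in $l$. An atom with $r\le3i/4$, paired with the term $r'$ in the definition of $b_{lj}$, contributes at most
$$4c_l\eta_r\,2^{r-i}2^{r'-l}\min(4^{l-r'},4^{i-r})=4c_l\eta_r2^{-|h-(r'-r)|}.$$
Hence
$$\Gamma_n(l)\le4c_i\sum_{d\le l/2}2^{-|h-d|}\omega_i(d)+O_P(2^{-i/4}).$$
We always have $\omega_i(d)\le e_i$. The terms with $d\le0$ therefore sum to at most $2^{1-h}e_i\le p^2e_i$. Those with $1\le d\le2i$ sum to at most $6p^2e_i$, by (2.5). If $2i<d\le l/2$, then $h-d>i$, so these terms sum to at most $2^{-i}e_i$. Thus, w.h.p.,
$$\sup_{l>i+22}\Gamma_n(l)\le32p^2c_ie_i=p\,c_ie_i/64 .$$
Together with (2.6), this verifies (2.2) with $I=i+22$.

Finally, $\sqrt{S(t)}\le\sqrt2\sum_r2^{-r}1\{t<2^r\eta_r\}$, so $\Lambda_n\le\sqrt2(e_i+2)$. By (2.1) and (2.4), $\sup_l\Gamma_n(l)\le T_n=O_P(e_i)$, which is w.h.p. at most $e_i/c_i$. Lemma 2.2 gives, w.h.p.,
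$$\sqrt n\|\hat g_n\|_n^2\ge c\,c_i^5e_i\ge c\,i^{1/2}(\log i)^{-11/6}.$$
For large $n$ this exceeds $(\log n)^{1/2}(\log\log n)^{-2}$. □

We turn to upper bounds for most $n$. They rest on a comparison of the sample sizes $m$ and $2m$. Define
$$W_n(\lambda)=\sup_{f\in\mathcal F}\{2Z_n(f)-\lambda\|f\|^2\},\qquad \Delta_n=\sup_{f\in\mathcal F}\{|U_n(f)|-0.1\sqrt n\|f\|^2\}.$$
Both are non-negative. With $\lambda_m=1.1\sqrt m$, put
$$d_m=\mathbb EW_{2m}(\lambda_m)-\mathbb EW_m(\lambda_m).$$

The next lemma has relatives for convex sets in the Gaussian sequence model: the variational description of the error by CHATTERJEE (2014), and the integral formulas for Gaussian widths of PATHAK AND ZHIVOTOVSKIY (2026). Here the process changes with $n$ and need not remain bounded. The term $d_m$ accounts for this change.

**LEMMA 2.5:** $\ \bar R\le15\,\big(\limsup_m(d_m)_++2\limsup_n\mathbb E\Delta_n\big)$.

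PROOF: Let $n\ge2$ and $m=\lfloor n/2\rfloor$. By (1.1),
$$2Z_n(\hat f_n)-\sqrt n\|\hat f_n\|_n^2\ge W_n(\lambda_n)-\Delta_n-n^{-1/2}.$$
Since $0.81\sqrt n\ge\lambda_m$, we also have
$$2Z_n(\hat f_n)-0.9\sqrt n\|\hat f_n\|_n^2\le W_n(\lambda_m)+\Delta_n .$$
Subtract the first inequality from the second and take expectations. For odd $n$, boundedness of $\mathcal F$ gives $\mathbb E|Z_n-Z_{2m}|_{\mathcal F}=O(n^{-1/2})$. With $v_n=\mathbb EW_n(\lambda_n)\in[0,\infty)$, we obtain
$$0.1R_n\le v_m-v_n+d_m+2\mathbb E\Delta_n+O(n^{-1/2}).$$

Average this over $2^j\le n<2^{j+1}$. The index $m$ then runs twice through the preceding dyadic block, so the averages of $v_m-v_n$ telescope when summed over $j=1,\dots,J$. Their sum is at most $v_1$. The average of $R_n$ over a block is at least the sum of $R_n/n$ over that block. Divide by $J\log2$, and note that $10/\log2<15$. □

**THEOREM 2.6:** *Let $\mathcal G$ be a uniformly bounded $H$-Donsker class. Suppose that*
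$$t\,\mathbb P(\epsilon_1>t)^{1/2}\quad\text{and}\quad t\,\mathbb P(\epsilon_1<-t)^{1/2}$$
*have bounded variation on $(0,\infty)$. Then $\bar R=0$. In particular, $\mathbb E\|\hat g_n-g_0\|_n^2=o(n^{-1/2})$ outside a set of $n$ of logarithmic density zero.*

PROOF: By Lemma 2.1 and the remark after (1.2), $|U_n|_{\mathcal F}$ is bounded in $L^2$. Therefore
$$\mathbb E\Delta_n\le\mathbb E|U_n|_{\mathcal B_n}+\mathbb E\big(|U_n|_{\mathcal F}-0.1n^{1/4}\big)_+\to0 .$$
It remains to show that $\limsup d_m\le0$.

Let $Q(u)=\inf\{t:\mathbb P(\epsilon_1>t)\le u\}$, let $V$ be uniform on $(0,1)$, and set
$$\epsilon=Q(V),\qquad \epsilon'=\begin{cases}\sqrt2\,Q(2V),&V<1/4,\\ 0,&1/4\le V\le3/4,\\ \sqrt2\,Q(2V-1),&V>3/4.\end{cases}$$
The law of $\epsilon'$ is an equal mixture of a point mass at zero and the law of $\sqrt2\epsilon$. So $\xi=\epsilon-\epsilon'$ is centred. We claim that
$$\int_0^\infty\mathbb P(|\xi|>t)^{1/2}dt<\infty. \tag{2.7}$$

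For small $u$, the point $(Q(u),u)$ lies on the graph of $t\mapsto\mathbb P(\epsilon>t)$, $t>0$, completed by vertical segments at the jumps. The function $t\sqrt u$ is monotone on each such segment, so its variation along the completed graph is that of $t\,\mathbb P(\epsilon>t)^{1/2}$. Hence $q(u)=\sqrt u\,Q(u)$ has bounded variation near zero, and therefore on $(0,1/2]$. For $2^{-j-1}\le V<2^{-j}$, $j\ge2$,
$$|\xi|=V^{-1/2}|q(V)-q(2V)|\le2^{(j+1)/2}\tau_j ,$$
where $\tau_j$ is the variation of $q$ on $[2^{-j-1},2^{-j+1}]$. This event has probability $2^{-j-1}$. By subadditivity of the square root, these events together contribute at most $\sum\tau_j<\infty$ to (2.7). The range $V>3/4$ is treated in the same way, and $\xi$ is bounded on the middle range. This proves (2.7), which also implies $\mathbb E\xi^2<\infty$.

Take $n=2m$ independent copies of $(\epsilon,\epsilon')$, independent of the design, and decompose $Z_n=Z_n'+Z_n^\xi$ accordingly. Let $W_n'$ be defined from $Z_n'$. By Lemma 2.1, the event $\Omega_n=\{2|Z_n|_{\mathcal F}\le\lambda_mn^{-1/4}\}$ has probability tending to one. On it, the supremum defining $W_n(\lambda_m)$ can be restricted to $\mathcal B_n$. So
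$$W_n(\lambda_m)\le W_n'(\lambda_m)+2|Z_n^\xi|_{\mathcal B_n}+2|Z_n^\xi|_{\mathcal F}\,1_{\Omega_n^c}.$$
Apply Lemma 2.1 and (1.2) to $\xi$. By (2.7), the second term has expectation $o(1)$, and $|Z_n^\xi|_{\mathcal F}$ is bounded in $L^2$. Hence the third term also has expectation $o(1)$.

The process $Z_n'$ has the law of $m^{-1/2}\sum_{k\le N}\epsilon_kf(x_k)$, where $N$ is binomial $(2m,1/2)$ and independent of the sample. By Lemma 2.1, the expected supremum distance between the latter process and $Z_m$ is at most
$$Cm^{-1/2}\Lambda_m\,\mathbb E|N-m|^{1/2}=O(m^{-1/4}\log m).$$
Thus $\mathbb EW_n'(\lambda_m)=\mathbb EW_m(\lambda_m)+o(1)$, and Lemma 2.5 completes the proof. □

By Theorem 2.3(iii), the conclusion $o(n^{-1/2})$ cannot be sharpened. By Theorem 2.3(ii), logarithmic density cannot be replaced by natural density when $\Lambda_\infty=\infty$. By Theorem 2.4, the variation condition cannot be replaced by a finite variance. We do not claim that it is necessary.

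We now leave the Donsker classes and consider $\nu=2$. Let $N_\infty(\delta,\mathcal G)$ be the covering number in sup-norm, and assume
$$\log N_\infty(\delta,\mathcal G)\le M\delta^{-2}\quad(0<\delta\le1),\qquad \mathbb E|\epsilon_1|^3<\infty. \tag{2.8}$$
Then $\mathbb EW_n(\lambda_n)$ may be of order $\log n$. We show that $d_m$ nevertheless stays bounded. The proof applies Lindeberg's method to a smoothed maximum, as in CHATTERJEE (2005). The smoothing is done separately at each level of a chain, much as in the chained exponential weights of GAILLARD AND GERCHINOVITZ (2015).

**LEMMA 2.7:** *Under (2.8), $|\mathbb EW_{2m}(\lambda)-\mathbb EW_m(\lambda)|\le C$ for all $m\ge1$ and $\lambda\ge0$.*

PROOF: Choose $L$ with $\sqrt m<2^L\le2\sqrt m$. Intersecting coverings, we obtain nested partitions $\mathcal A_0=\{\mathcal F\},\mathcal A_1,\dots,\mathcal A_L$ of $\mathcal F$. The cells of $\mathcal A_l$ have sup-norm diameter at most $C2^{-l}$, and $\log\operatorname{card}\mathcal A_l\le C4^l$. For $A\in\mathcal A_L$, pick $f_A\in A$ and put $\pi_A=\inf_{f\in A}\lambda\|f\|^2$. For $n=m$ and $n=2m$,
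$$\mathbb E\Big|W_n(\lambda)-\max_{A\in\mathcal A_L}\{2Z_n(f_A)-\pi_A\}\Big|\le C2^{-L}\sqrt n\,\mathbb E|\epsilon_1|\le C. \tag{2.9}$$

For $z\in\mathbb R^{\mathcal A_L}$ and $A\in\mathcal A_L$, let $F_A(z)=z_A-\pi_A$. For $A\in\mathcal A_l$, $l<L$, define recursively
$$F_A=\beta_l^{-1}\log\sum_{B\in\mathcal A_{l+1},\,B\subset A}\exp(\beta_lF_B),\qquad \beta_l=4^l\,2^{(L-l)/3}.$$
Let $F$ be the function at level $0$. Then
$$0\le F(z)-\max_A(z_A-\pi_A)\le C\sum_{l<L}4^l/\beta_l\le C. \tag{2.10}$$

Let $u\in\mathbb R^{\mathcal A_L}$ be such that, for every $l$, its coordinates within any one cell of $\mathcal A_l$ differ by at most $2^{-l}$. Primes will denote derivatives in the direction $u$. For $A\in\mathcal A_l$, let $\langle\cdot\rangle$, var and cov refer to weights on its subcells $B$ proportional to $\exp(\beta_lF_B)$. Then
$$F_A'=\langle F_B'\rangle,\qquad F_A''=\langle F_B''\rangle+\beta_l\operatorname{var}(F_B'),$$
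$$F_A'''=\langle F_B'''\rangle+3\beta_l\operatorname{cov}(F_B',F_B'')+\beta_l^2\langle(F_B'-F_A')^3\rangle .$$
Each $F_B'$ is a convex combination of coordinates of $u$ within $A$, so $|F_B'-F_A'|\le2^{-l}$. By induction from level $L$,
$$0\le F_A''\le\sum_{j=l}^{L-1}\beta_j4^{-j}\le C2^{(L-l)/3}.$$
Consequently
$$|F'''|\le C\sum_{l<L}\big(\beta_l2^{-l}2^{(L-l)/3}+\beta_l^28^{-l}\big)\le C\sum_{l<L}2^l2^{2(L-l)/3}\le C2^L. \tag{2.11}$$

The vector $(2Z_m(f_A))_A$ is a sum of $m$ i.i.d. centred vectors. So is $(2Z_{2m}(f_A))_A$, if the observations are grouped in pairs. The two kinds of summand have the same covariance matrix. Each has the form $\tau u$, with $u$ as above and $\mathbb E|\tau|^3\le Cm^{-3/2}$. Take the two samples independent, replace the summands one at a time, and expand $F$ to second order. The terms of order at most two have equal expectations. By (2.11), the expected remainders add up to at most $Cm\cdot m^{-3/2}2^L\le C$. Together with (2.9) and (2.10), this proves the lemma. □

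**THEOREM 2.8:** *Under (2.8), $\bar R<\infty$ for every design law $H$ and every $g_0\in\mathcal G$. That is,*
$$\sum_{n\le N}n^{-1/2}\,\mathbb E\|\hat g_n-g_0\|_n^2=O(\log N).$$

PROOF: By Lemmas 2.5 and 2.7, it suffices to bound $\mathbb E\Delta_n$. Take a sup-norm $2n^{-1/4}$-net in $\mathcal F$ with at most $\exp(M\sqrt n)$ elements, and let $\kappa=1/80$. For $h$ in the net, Bernstein's inequality gives
$$\mathbb P\big(|\|h\|_n^2-\|h\|^2|>\kappa\|h\|^2+t\big)\le2e^{-cnt}.$$
Hence $D=\max_h(|\|h\|_n^2-\|h\|^2|-\kappa\|h\|^2)_+$ has expectation $O(n^{-1/2})$.

If $h$ is the element of the net nearest to $f$, then $|f^2-h^2|\le\kappa h^2+Cn^{-1/2}$ pointwise. Therefore
$$|\|f\|_n^2-\|f\|^2|\le4\kappa\|h\|^2+2D+Cn^{-1/2}\le8\kappa\|f\|^2+2D+Cn^{-1/2}.$$
So $\Delta_n\le2\sqrt nD+C$, and $\mathbb E\Delta_n$ is bounded. □

For comparison, the bound $n^{-1/2}\log n$ for the risk gives $O(\log^2N)$ for this sum.

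## 3. Applications

### 3.1. Tails close to $t^{-2}$

Let the errors be symmetric, with $S(t)=t^{-2}(\log t)^{-2\gamma}$ for large $t$, where $0\le\gamma\le1$. The variance is finite when $\gamma>1/2$. Here $\Lambda_n$ has order $(\log n)^{1-\gamma}$ for $\gamma<1$, and order $\log\log n$ for $\gamma=1$. By Theorem 2.3, each of these laws admits a convex Donsker model in which $n^{1/4}\|\hat g_n-g_0\|_n$ is not bounded in probability. Yet $t\sqrt{S(t)}$ is bounded and eventually monotone, so Theorem 2.6 applies. In every bounded Donsker class, the rate $o_P(n^{-1/4})$ holds along a set of logarithmic density one.

Both conclusions also hold for Student errors with two degrees of freedom, whose variance is infinite. In that case $S(t)=1-t/\sqrt{2+t^2}$, and $t^2S(t)$ increases to $1$.

### 3.2. Functions of critical smoothness

A Hölder ball of smoothness $d/2$ on $[0,1]^d$ has sup-norm entropy $O(\delta^{-2})$ (KOLMOGOROV AND TIHOMIROV (1959)). So does a class of uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^4$ (BRONSHTEIN (1976)). For errors with three moments, Theorem 2.8 gives the rate $n^{-1/4}$ on logarithmic average, at each fixed $g_0$, in these classes and in all their subclasses. For subclasses, the averaging cannot be omitted.

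**LEMMA 3.2.1:** *Let $H$ be uniform on $[0,1]$, and let the errors have finite variance. There is a compact convex $\mathcal G\subset C[0,1]$ containing $g_0=0$, whose members satisfy $|g(x)-g(x')|\le4|x-x'|^{1/2}$, such that w.h.p.*
$$\|\hat g_n-g_0\|_n^2\ge c\,n^{-1/2}\log n$$
*as $n\to\infty$ through the intervals $[n_i,2n_i]$, $n_i=4^{4^i}$. In particular, $\bar R>0$.*

PROOF: Let $\phi(x)=(\min(x,1-x))_+$ and $\phi_{lj}(x)=\phi(4^lx-j)$, $0\le j<4^l$. With $L=4^i$, let $\mathcal K_i$ consist of the functions
$$\sum_{L/2<l\le3L/4}2^{-l}\sum_j\pm\phi_{lj},$$
for all choices of signs. Their increments over a distance $t$ are at most $\sum_l\min(2^{-l},2^lt)\le4\sqrt t$. Put $s_i=\kappa\sqrt L\,2^{-L/2}$, with $\kappa$ to be chosen, and retain only those $i$ for which $\kappa\sqrt L\ge1$. Then $|f|\le s_i/2$ for $f\in\mathcal K_i$. Let $\mathcal G$ be the closed convex hull of $\{0\}\cup\bigcup_i(s_i+\mathcal K_i)$. It is compact, and its elements have the form (2.3).

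Let $n_i\le n\le2n_i$. For $l\le3L/4$ we have $n4^{-l}\to\infty$. Lindeberg's central limit theorem therefore gives $\mathbb E|Z_n(\phi_{lj})|\ge c2^{-l}$ for large $i$, uniformly in these $l$ and in $j$. Hence
$$\mathbb E\max_{\mathcal K_i}Z_n=\sum_{L/2<l\le3L/4}2^{-l}\sum_j\mathbb E|Z_n(\phi_{lj})|\ge\alpha L,$$
where $\alpha>0$ does not depend on $\kappa$. For every $l\ge0$, the sum $2^{-l}\sum_j\mathbb E|Z_n(\phi_{lj})|$ is at most $C\min(1,2^{-l}\sqrt n)$. Thus $\mathbb E|Z_n|_{\mathcal G}\le CL$, and by (1.2) also $|Z_n|_{\mathcal G}\le CL$ w.h.p.

Take $\kappa^2=\alpha/8$. On $s_i+\mathcal K_i$ we have $\sqrt n\|g\|_n^2\le4\kappa^2L$. So (1.1) and (1.2) give $Z_n(\hat g_n)\ge\alpha L/2$ w.h.p. The terms of (2.3) with index larger than $i$ contribute $O_P(\sqrt n\,s_{i+1})=o_P(1)$ to $Z_n(\hat g_n)$. The other terms must therefore have total weight at least $c$. Since all terms are non-negative, $\hat g_n\ge cs_i/2$ everywhere, which is the stated bound. Summing $R_n/n$ over $[n_i,2n_i]$ gives $\bar R>0$. □

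### 3.3. Entropy in the empirical norm

VAN DE GEER (1986) works with the covering numbers $N_2(\delta,H_n,\mathcal G)$ for the norm $\|\cdot\|_n$. In Theorem 2.8, these cannot take the place of $N_\infty$, even for normal errors. Nor can bracketing numbers.

**LEMMA 3.3.1:** *Let $H$ be uniform on $[0,1]$, and let the errors have finite variance. There is a uniformly bounded class $\mathcal G$ containing $g_0=0$, with $L^2(H)$-bracketing entropy $O(\delta^{-2})$ and*
$$\sup_{0<\delta\le1}\delta^2\log N_2(\delta,H_n,\mathcal G)=O_P(1),$$
*such that $\|\hat g_n-g_0\|_n^2\ge c\,n^{-1/2}\log n$ w.h.p., as $n\to\infty$ through all integers.*

PROOF: Divide $[0,1]$ into $16^i$ equal cells, numbered from the left. Let $\mathcal K_i$ consist of the step functions whose value on cell $j$ lies in $[0,4^i/j]$ for $j>8^i$, and is zero otherwise. These functions are bounded by $2^{-i}$. Put $s_i=\kappa\sqrt i\,2^{-i}$, with $\kappa$ to be chosen, and $\mathcal G=\{0\}\cup\bigcup_{i\ge1}(s_i+\mathcal K_i)$.

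Given an integer $J\ge1$, cut the range of values on cell $j$ into $\lceil J/j\rceil$ equal parts. This covers $\mathcal K_i$ by at most $\prod_{j\le J}(2J/j)\le(2e)^J$ brackets. Their widths are bounded by the decreasing function $w$ that equals $4^i/\max(j,J)$ on cell $j$, and $\|w\|^2\le2/J$. Since $w$ decreases, $\|w\|_n^2\le K_n\|w\|^2$, where $K_n=\sup_xH_n([0,x])/x$. By DANIELS (1945), $K_n=O_P(1)$. All but $O(\log(2/\delta))$ of the sets $s_i+\mathcal K_i$ lie in the bracket $[0,\delta/2]$. Taking $J$ of order $\delta^{-2}$, respectively $K_n\delta^{-2}$, proves both entropy bounds.

Let $16^{i-1}<n\le16^i$. A given cell of the $i$-th partition contains exactly one design point with probability at least $1/(16e)$. Hence
$$\mathbb E\sup_{\mathcal K_i}Z_n\ge c\sum_{8^i<j\le16^i}\frac1j\ge\alpha i$$
for some $\alpha>0$. On the other hand, the envelope of $\mathcal K_l$ has integral at most $l4^{-l}$, so that
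$$\mathbb E\sup_{l>i+h}\sup_{\mathcal K_l}Z_n\le\sqrt n\,\mathbb E|\epsilon_1|\sum_{l>i+h}l4^{-l}\le C(i+h)4^{-h}.$$
Fix $h$ such that the right side is at most $\alpha i/8$ for large $i$, and take $\kappa^2=\alpha/4$.

On $s_i+\mathcal K_i$ we have $\sqrt n\|g\|_n^2\le2\kappa^2i+2$. By (1.1) and (1.2), w.h.p. $Z_n(\hat g_n)\ge\alpha i/2$, whereas $Z_n\le\alpha i/4$ on $\{0\}\cup\bigcup_{l>i+h}(s_l+\mathcal K_l)$. So $\hat g_n\in s_l+\mathcal K_l$ for some $l\le i+h$, and
$$\|\hat g_n\|_n^2\ge s_{i+h}^2\ge c\,n^{-1/2}\log n .\qquad\square$$
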